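# Beyond Accuracy at Rate 1/n: The Minimax Coverage Cost of Moment Guarantees in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jemelen et al. (2026) calibrate the abstention threshold of a fixed binary classifier so that any subset of eight selective metrics meets its targets with high probability. We study how much coverage such control must lose with $n$ i.i.d. calibration points. At confidence $1-\delta$ and small targets, every procedure loses at least order $\sqrt{\log(1/\delta)/n}$, even on a perfectly calibrated example. Controlling the $k$-th moment of each metric can be much cheaper. We average expected coverage over all targets below a level $\tau\le5\%$ and compare it with an oracle whose conditioning events have probability at least a fixed $\gamma\le1/3$. Against a single threshold, the minimax loss is $\Theta(k/n)$ for every set of metrics and $1\le k\le n$. Against one threshold per predicted class, for fixed $k\ge2$, it is $\Theta(1/n)$ if accuracy is not among the controlled metrics and $\Theta(1/\sqrt n)$ if it is. The upper bounds assume nothing about the distribution or the confidence function.

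## 1 Introduction

A classifier that may abstain can meet error targets that it would otherwise miss. When the abstention rule is fitted on finite data it needs a safety margin, and that margin sends additional cases to human review.

Jemelen et al. [2026] extend the accuracy guarantee of Geifman and El-Yaniv [2017] to false positive and false negative risks and rates, positive predictive value (PPV), sensitivity and specificity. Their margins combine a binomial bound, a Hoeffding bound for the unknown denominator, and union bounds over thresholds and metrics. Conditional metrics are the harder case in their framework, because the bounds are not monotone in the threshold. They suggest exploiting further structure in the search.

We determine how small the resulting loss of coverage can be. For a high-probability guarantee, the order $1/\sqrt n$ cannot be improved. For a guarantee on moments, Table 1 gives the exact order for every set of metrics. Accuracy turns out to be the only metric that can prevent the rate $1/n$.

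| Oracle | Accuracy not controlled | Accuracy controlled |
|---|---|---|
| One threshold | $1/n$ | $1/n$ |
| One threshold per predicted class | $1/n$ | $1/\sqrt n$ |

Table 1: Order of the minimax coverage loss, averaged over targets, for a fixed moment $k\ge2$ (Theorem 1).

**Related Work.** The closest work is Rava and Gang [2026]. They control both selective class-conditional error rates with high probability using two thresholds. Under local regularity conditions they bound the coverage loss at a fixed target by $O(\sqrt{\log n/n})$. Our $1/n$ rate concerns a different guarantee and an average over targets. Their Proposition 3.2 shows that the union of the rules passing calibration also passes, and Lemma A1 below is a version of that fact. Barber and Ramdas [2017] use a similar property.

Conformal risk control handles monotone losses in expectation with a correction of order $1/n$ [Angelopoulos et al., 2024]. Its non-monotone extensions use a stability parameter [Angelopoulos, 2026] or a correction of order $\sqrt{\log K/n}$ on a grid of size $K$ [Aldirawi et al., 2026]. We control moments of the fitted rule's own error ratio, as false discovery rate control does [Jin and Candès, 2023]. This differs from a ratio of expectations, whose distribution-free control can force total abstention [Wang et al., 2026].

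Our supermartingale adapts the optional stopping arguments of Storey et al. [2004], Barber and Candès [2015] and Lei and Fithian [2018]. The lower bounds use two-point and hypercube arguments [Tsybakov, 2009] and a change of measure in the style of Brown and Low [1996].

**Our Contributions.**

1. **Moment guarantees.** Adding $k$ pseudo-errors controls the $k$-th moments of several non-monotone selective metrics at once. This holds for one threshold, and for two if accuracy is excluded.
2. **Optimal coverage.** In these cases the average coverage loss is $O(k/n)$, and one calibrated example forces every procedure to lose this much.
3. **A lower bound for accuracy.** Against two thresholds and for $k\ge2$, every set of metrics containing accuracy costs $\Omega(1/\sqrt n)$. For $k=1$, accuracy alone costs $\Omega(n^{-2/3})$.

## 2 Problem setting: selective metrics, moment guarantees and coverage loss

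Fix a classifier $f:\mathcal X\to\{0,1\}$ and a confidence function $\kappa:\mathcal X\to\mathbb R$. The sample $S_n$ consists of $n$ i.i.d. pairs $(X,Y)\sim\mathbb P$. A selection function $g:\mathcal X\to\{0,1\}$ has coverage $\phi(g)=\mathbb P(g=1)$.

**Selective metrics.** Write TP, FP, TN and FN for the four cells of the confusion matrix. Each metric is given by two disjoint unions of cells $A_j$ and $B_j$:
$$m_j(g)=\frac{\mathbb P(A_j,\ g=1)}{D_j(g)},\qquad D_j(g)=\mathbb P(A_j\cup B_j,\ g=1).$$
We set $0/0=0$, so a rule that always abstains has no error. Written as error rates, the eight metrics of Jemelen et al. reduce to six.

| Metric | $A_j$ | $B_j$ |
|---|---|---|
| Misclassification risk ($1-$accuracy) | FP $\cup$ FN | TP $\cup$ TN |
| FP risk | FP | the other three cells |
| FN risk | FN | the other three cells |
| FPR ($1-$specificity) | FP | TN |
| FNR ($1-$sensitivity) | FN | TP |
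| $1-$PPV | FP | TP |

Table 2: The selective metrics.

Let $M$ be a nonempty set of these metrics and $v=|M|$. We say that $M$ *contains accuracy* if it contains the first one.

**Moment guarantees.** A procedure maps $S_n$, targets $r\in(0,1)^M$ and possibly an independent seed to a selection function $\hat g_r$. The output need not be a threshold rule. For an integer $k\ge1$, the procedure is *$k$-valid* if
$$\mathbb E\big[m_j(\hat g_r)^k\big]\le r_j^k\qquad\text{for all }\mathbb P,\ r\text{ and }j\in M.$$
The case $k=1$ is control in expectation. By Markov's inequality, $k$-validity gives $m_j(\hat g_r)\le r_j\delta^{-1/k}$ with probability at least $1-\delta$.

**Coverage loss.** Let $\mathcal G_1$ consist of the rules $\mathbb 1(\kappa(x)\in I)$, where $I$ is an upper half-line (open or closed, possibly $\emptyset$ or $\mathbb R$). Let $\mathcal G_2$ consist of the rules $\mathbb 1(\kappa(x)\in I_{f(x)})$, with one such half-line for each prediction. Fix $\gamma,\tau\in(0,1)$. For $d\in\{1,2\}$, the oracle coverage is
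$$V_d(r)=\sup\{\phi(g):g\in\mathcal G_d,\ m_j(g)\le r_j\text{ and }D_j(g)\ge\gamma\text{ for all }j\in M\},$$
with $\sup\emptyset=0$. The floor $\gamma$ excludes oracle rules that condition on events too rare to appear in the sample. It does not constrain the procedure.

Write $\operatorname{avg}_r$ for the uniform average over $(0,\tau)^M$, and define
$$\mathrm{Loss}_d=\operatorname{avg}_r\big(V_d(r)-\mathbb E\,\phi(\hat g_r)\big),\qquad C_d(n,k,M)=\inf_{k\text{-valid}}\ \sup_{\mathbb P}\ \mathrm{Loss}_d .$$
For one metric, the loss is the normalized signed area between two coverage curves. In defining $C_d$ we take $\mathcal X=\{0,1\}\times\mathbb R$ with $x=(f(x),\kappa(x))$, so every law of prediction, confidence and label is allowed.

## 3 Optimal control over the selective metrics

**Theorem 1.** *Let $\tau\le1/20$, $\gamma\le1/3$ and $1\le k\le n$. There is $c>0$, depending only on $\tau$, such that the following hold.*

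*(a) If $d=1$, or if $d=2$ and $M$ does not contain accuracy, then*
$$c\,\frac kn\le C_d(n,k,M)\le\frac{v^2}{\gamma\tau}\,\frac kn .$$

*(b) If $M$ contains accuracy and $k\ge2$, then*
$$\frac c{\sqrt n}\le C_2(n,k,M)\le\frac{24v}{\gamma\tau}\sqrt{\frac kn}.$$

Part (a) combines Propositions 1–3, and part (b) is Proposition 5. For the rest of this section, assume that $d=1$ or that $M$ does not contain accuracy.

**Pseudo-errors.** Split $S_n$ by index into $v$ parts of size at least $\lfloor n/v\rfloor$, one for each metric. Let $a_j(g)$ and $b_j(g)$ count the points of part $j$ that $g$ accepts and that lie in $A_j$ and $B_j$, respectively. Say that $g$ *passes* if
$$\hat m_j(g):=\frac{a_j(g)+k}{a_j(g)+b_j(g)+1}\le r_j\qquad\text{for all }j\in M.$$

**Algorithm 1.** Let $\Theta$ be a finite set containing the sample confidences. Start with $\theta_0=\theta_1=-\infty$.

1. Set $G(x)=\mathbb 1(\kappa(x)>\theta_{f(x)})$. If $G$ passes, return it.
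2. Otherwise take the first $j$ with $\hat m_j(G)>r_j$. Put $y=1$ if $A_j=\mathrm{FP}$ and $y=0$ if $A_j=\mathrm{FN}$.
3. If no element of $\Theta$ exceeds $\theta_y$, return $g\equiv0$. Otherwise raise $\theta_y$ to the next element of $\Theta$ and go to step 1.

For $d=1$, keep one common threshold and raise it whichever metric fails.

**Proposition 1.** *If $d=1$ or $M$ does not contain accuracy, Algorithm 1 is $k$-valid.*

**Proposition 2.** *Under the same condition, for every $\mathbb P$ and all $\gamma,\tau\in(0,1)$, Algorithm 1 has $\mathrm{Loss}_d\le v^2k/(\gamma\tau n)$.*

Both results rest on the fact that a failing metric determines which threshold must rise. The largest passing rule is therefore reached at a stopping time, which gives validity. Its average coverage is bounded below by a function that is convex in each metric's estimates. By Jensen's inequality, their fluctuations of order $1/\sqrt n$ then cost nothing on average, and only their bias of order $k/n$ remains.

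**High-probability control.** A large $k$ recovers the type of guarantee studied by Jemelen et al., with no dependence on a grid.

**Corollary 1.** *Under the same condition, let $\delta\in(0,1)$, $L=\log(v/\delta)$ and $k=\lceil\sqrt{\gamma\tau nL/v}\,\rceil$. Run Algorithm 1 with targets $e^{-L/k}r$. With probability at least $1-\delta$, its output satisfies $m_j\le r_j$ for all $j\in M$. Moreover,*
$$\mathrm{Loss}_d\le2v^{3/2}\sqrt{\frac L{\gamma\tau n}}+\frac{v^2}{\gamma\tau n}.$$

## 4 Examples and lower bounds

Throughout this section, $\tau\le1/20$ and $\gamma\le1/3$. Each constant $c>0$ depends only on $\tau$.

**A calibrated example.** The distribution $Q$ puts mass $3/8$ on TP and $3/8$ on TN, both with $\kappa=1$. The remaining inputs are indexed by $t\in(0,1/4]$ with Lebesgue measure. They have $f=1$, $\kappa=1-4t^2$ and error probability $4t^2$. Thus $\kappa$ is exactly the probability of a correct prediction. If $M\subseteq\{\text{FN risk},\text{FNR}\}$, exchange 0 and 1 in both $f$ and $Y$.

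**Proposition 3.** *For $1\le k\le n$ and $d\in\{1,2\}$, every $k$-valid procedure has $\mathrm{Loss}_d\ge ck/n$ under $Q$.*

**Proposition 4.** *Let $r\in(0,1/48)^M$, $\delta\in(0,1)$ and $n\ge12\log(1/\delta)$. Suppose a procedure meets all the targets with probability at least $1-\delta$ under every distribution. Then under $Q$, with probability at least $1-\delta^{1/4}$,*
$$\phi(\hat g_r)\le V_1(r)-\tfrac15\big(\min_jr_j\big)^{1/3}\sqrt{\log(1/\delta)/n}.$$

**Unknown prevalence.** Under $P_\pi$, the label is Bernoulli$(\pi)$. Given the label, with probability $7/9$ the prediction is correct and $\kappa=1$. Otherwise the input is uninformative: $f(X)$ is a fair coin and $\kappa$ is uniform on $(0,1)$, independently of each other and of $Y$.

An accuracy budget is best spent on uninformative positive predictions if $\pi>1/2$, and on negative ones if $\pi<1/2$. The sample cannot settle this choice when $|\pi-1/2|$ is of order $1/\sqrt n$.

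**Proposition 5.** *Let $M$ contain accuracy. If $k\ge2$, every $k$-valid procedure has $\mathrm{Loss}_2\ge c/\sqrt n$ under one of the two distributions $P_{1/2\pm1/(20\sqrt n)}$. For every $k\ge1$, some $k$-valid procedure has $\mathrm{Loss}_2\le24v\sqrt{k/n}/(\gamma\tau)$ under all distributions.*

A different example shows that accuracy also prevents the rate $1/n$ under control in expectation.

**Proposition 6.** *If $M$ consists of the misclassification risk alone, then $C_2(n,1,M)\ge cn^{-2/3}$.*

## 5 Concluding remarks

Refining the bounds or the search of Jemelen et al. cannot beat the order $1/\sqrt n$ while keeping their guarantee. Under moment guarantees, non-monotone metrics and unknown denominators are compatible with the rate $1/n$. The obstruction in our examples is an error budget shared between two thresholds, and among these metrics only accuracy has one.

The $1/n$ bound concerns a signed average over targets, and we do not claim it at each fixed target. The dependence on $v$, $\gamma$ and $\tau$ is not optimized. The case of accuracy with two thresholds and $k=1$ remains open: for accuracy alone we have shown only that the cost lies between the orders $n^{-2/3}$ and $n^{-1/2}$.

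## A Theoretical results with proofs

Write $\|U\|_k=(\mathbb E|U|^k)^{1/k}$. We use two published inequalities.

- An empirical distribution function deviates from the true one by more than $t$ in supremum norm with probability at most $2e^{-2nt^2}$ [Massart, 1990].
- The measure $\min(P^n,P'^n)$ has mass at least $1-\sqrt{n\chi^2(P,P')/2}$. This follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$ [Tsybakov, 2009].

We also use that, for measurable $W:\mathbb R^M\to[0,1]$ and $\eta\ge0$,
$$\operatorname{avg}_rW(r-\eta\mathbf 1)\ge\operatorname{avg}_rW(r)-v\eta/\tau.\tag{1}$$
Indeed, the shifted cube misses at most a fraction $v\eta/\tau$ of the original one.

### A.1 Guarantees of Algorithm 1

**Lemma A1.** *If some rule in $\mathcal G_d$ passes, Algorithm 1 returns a passing rule that is pointwise at least every passing rule in $\mathcal G_d$. Otherwise it returns $0$. In particular, the output does not depend on $\Theta$.*

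*Proof.* Let $g\in\mathcal G_2$ pass. We show that $g\le G$ throughout, as holds initially.

Suppose $g\le G$ and step 2 selects $j$ and $y$. If $g$ and $G$ accepted the same sample points with prediction $y$, then $a_j(g)=a_j(G)$ and $b_j(g)\le b_j(G)$. This would give $\hat m_j(g)\ge\hat m_j(G)>r_j$, a contradiction.

Hence $g$ rejects a sample point with prediction $y$ and confidence $\theta'>\theta_y$. It therefore rejects every input with prediction $y$ and confidence at most $\theta'$. The next element of $\Theta$ exists and is at most $\theta'$, so step 3 preserves $g\le G$.

For $d=1$, use the same argument without restricting the prediction. If no rule passes, the algorithm can only stop at step 3. □

**Lemma A2.** *Let $U\sim\mathcal B(N,q)$ with $q>0$. Then*
$$\mathbb E\binom Uk=q^k\binom Nk,\qquad\mathbb E\binom{U+k}k^{-1}\le q^{-k}\binom{N+k}k^{-1}.$$
*If also $q<1$, then $\mathbb E\big[\binom{N-U}k/\binom{U+k}k\big]\le\big((1-q)/q\big)^k$.*

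*Proof.* The equality counts $k$-subsets of successes. For the inequalities, use respectively
$$\frac{\binom Nu}{\binom{u+k}k}=\frac{\binom{N+k}{u+k}}{\binom{N+k}k},\qquad\frac{\binom Nu\binom{N-u}k}{\binom{u+k}k}=\binom N{u+k}.$$
In each case the expectation equals the stated bound times a partial sum of binomial probabilities. □

**Proof of Proposition 1.** First suppose that $\kappa$ has finite range, and take $\Theta$ to be that range. Let $G_0\ge G_1\ge\dots\ge G_T=\hat g_r$ be the successive rules. The sequence is held constant after termination, so that $T$ is deterministic.

At time $t$, record for each point of each part $j$ whether it lies in $A_j\cap\{G_t=1\}$, in $B_j\cap\{G_t=1\}$, or in neither. Let $\mathcal F_t$ be generated by the records up to time $t$.

A given history of records determines $G_0,\dots,G_{t+1}$. The event that this history occurs is therefore an intersection of events concerning one sample point each. Given $\mathcal F_t$, the points thus remain independent. Because the rules decrease, a point recorded in $A_j\cap\{G_t=1\}$ has law $\mathbb P$ conditioned on that set, and likewise for $B_j$.

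Fix $j$. Put $p_t=\mathbb P(A_j,G_t=1)$, $q_t=\mathbb P(B_j,G_t=1)$, $a_t=a_j(G_t)$ and $b_t=b_j(G_t)$. Define
$$W_t=\Big(\frac{p_t}{q_t}\Big)^k\binom{b_t}k\Big/\binom{a_t+k}k,$$
with $W_t=0$ if $p_tq_t=0$. If $p_{t+1}q_{t+1}>0$, then given $\mathcal F_t$,
$$a_{t+1}\sim\mathcal B(a_t,p_{t+1}/p_t),\qquad b_{t+1}\sim\mathcal B(b_t,q_{t+1}/q_t),$$
independently. The first two statements of Lemma A2 give $\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t$. This is trivial if $p_{t+1}q_{t+1}=0$. The third statement, applied conditionally on $a_0+b_0$, gives $\mathbb EW_0\le1$. Hence $\mathbb EW_T\le1$.

Let $\rho=r_j/(1-r_j)$. If the output passes, then $a_T+k\le\rho(b_T-k+1)$. So $b_T\ge k$, $q_T>0$ almost surely, and
$$\binom{b_T}k\Big/\binom{a_T+k}k\ge\Big(\frac{b_T-k+1}{a_T+k}\Big)^k\ge\rho^{-k}.$$
The odds $O=m_j(\hat g_r)/(1-m_j(\hat g_r))$ therefore satisfy $O^k\le\rho^kW_T$. This also holds if the output is $0$. Thus $\mathbb EO^k\le\rho^k$.

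The function $h(z)=z/(1+z^{1/k})^k$ is increasing and concave, since $h'(z)=(1+z^{1/k})^{-k-1}$. By Jensen's inequality,
$$\mathbb E\,m_j(\hat g_r)^k=\mathbb E\,h(O^k)\le h(\rho^k)=r_j^k.$$

For general $\kappa$, let $\kappa_N$ be $2^{-N}\lceil2^N\kappa\rceil$ clipped to $[-N,N]$. The decision at an input $x$ depends on confidences only through the ordering of $\kappa(x)$ and the sample confidences. For large $N$, $\kappa_N$ gives the same ordering, including ties. For each sample, the outputs therefore converge pointwise, and so do the accepted masses of the four cells. With $0/0=0$, each metric is lower semicontinuous in these masses. Fatou's lemma finishes the proof. □

**Proof of Proposition 2.** Fix $\varepsilon>0$ and consider the rules $g\in\mathcal G_d$ with $D_j(g)\ge\gamma$ for all $j\in M$. Choose finitely many of them, $g_1,\dots,g_N$, whose vectors $(\phi,(m_j)_j)$ form an $\varepsilon$-net of all such vectors in supremum norm. For a nonnegative matrix $u=(u_{ij})$, define
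$$H(u)=\operatorname{avg}_r\max\{\phi(g_i):u_{ij}\le r_j\text{ for all }j\},\qquad\max\emptyset=0.$$
By Lemma A1, $\operatorname{avg}_r\phi(\hat g_r)\ge H(\hat u)$, where $\hat u_{ij}=\hat m_j(g_i)$.

The function $H$ is convex in each column $j$. To see this, fix the other targets and a level $t\in(0,1)$. Let $I$ be the set of $i$ with $\phi(g_i)>t$ and $u_{il}\le r_l$ for all $l\ne j$. The set of $r_j\in(0,\tau)$ for which the maximum exceeds $t$ has length $\max_{i\in I}(\tau-u_{ij})_+$. This is convex in column $j$, and integration over $t$ and the other targets preserves convexity.

The columns of $\hat u$ come from disjoint parts of the sample, so they are independent. Applying Jensen's inequality to one column at a time gives $\mathbb EH(\hat u)\ge H(\mathbb E\hat u)$.

Let part $j$ have size $n_j$, so that $n_j+1\ge n/v$. The count $U=a_j(g_i)+b_j(g_i)$ is $\mathcal B(n_j,D_j(g_i))$, and $\mathbb E[a_j(g_i)\mid U]=Um_j(g_i)$. The second statement of Lemma A2, with $k=1$, gives
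$$\mathbb E\hat u_{ij}\le m_j(g_i)+k\,\mathbb E\frac1{U+1}\le m_j(g_i)+\eta,\qquad\eta=\frac{kv}{\gamma n}.$$
Therefore $H(\mathbb E\hat u)\ge\operatorname{avg}_rV_d(r-(\eta+\varepsilon)\mathbf 1)-\varepsilon$. Apply (1) and let $\varepsilon\to0$. □

**Proof of Corollary 1.** By Proposition 1 and Markov's inequality, each metric exceeds its target with probability at most $e^{-L}=\delta/v$.

By Lemma A1, coverage is nondecreasing in the targets; set it to zero if a target is nonpositive. On the cube, $e^{-L/k}r_j\ge r_j-\tau L/k$. Proposition 2 and (1) bound the loss by $v^2k/(\gamma\tau n)+vL/k$. Substituting $k$ gives the claim. □

### A.2 The calibrated example

By symmetry, assume that $M'=\{j\in M:\mathrm{FP}\subseteq A_j\}$ is nonempty. The other metrics vanish in this example.

For $s\in[0,1]$, let $Q_s$ be $Q$ with the error probability $4t^2$ replaced by $4(1+s)t^2$. Write $w(g)\in[0,1/4]$ for the accepted mass of the inputs indexed by $t$, so that $\phi(g)\le3/4+w(g)$.

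Put $F(w)=4w^3/3$. Under $Q$, the threshold rule accepting $\kappa=1$ and $t\le w$ has metrics
$$\mu_j(w)=\frac{F(w)}{3/4+w},\qquad\frac{F(w)}{3/8+w},\qquad\frac{F(w)}{3/8+F(w)}$$
for the misclassification and FP risks, for $1-$PPV, and for FPR, respectively. Each $\mu_j$ is strictly increasing, $\mu_j(w)/w^3$ is nonincreasing and at most $4$, and $\mu_j(1/4)\ge1/48$.

Let $w^*$ be the largest $w\le1/4$ with $\mu_j(w)\le r_j$ for all $j\in M'$. All denominators of the corresponding rule are at least $3/8\ge\gamma$, so $V_d(r)\ge3/4+w^*$. If all targets are below $1/48$, then some $j^*\in M'$ has $\mu_{j^*}(w^*)=r_{j^*}$, and
$$w^*\ge(\min_jr_j/4)^{1/3},\qquad\mu_{j^*}(w)\ge r_{j^*}(w/w^*)^3\quad\text{for }w\le w^*.\tag{2}$$

**Lemma A3.** *For $j\in M'$ and $s\in[0,1]$:*

*(i) Under $Q_s$, every $g$ satisfies $m_j(g)\ge(1+s/2)\mu_j(w(g))$.*

*(ii) The function $\sqrt{\mu_j}$ is convex on $[0,1/4]$.*

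*(iii) Every statistic $Z\ge0$ satisfies $(\mathbb E_QZ)^\ell\le e^{ns^2/24}\,\mathbb E_{Q_s}Z^\ell$ for $\ell\ge2$.*

*Proof.* (i) The error probability increases in $t$, so the accepted FP mass is at least $(1+s)F(w(g))$. For the risks and $1-$PPV this gives the factor $1+s$. For FPR it gives the factor $(1+s)/(1+s\mu_j)$, which is at least $1+s/2$ because $\mu_j\le1/19$.

(ii) For $b>0$, the function $w^{3/2}(b+w)^{-1/2}$ is the perspective of $w^{3/2}$ restricted to a line, so it is convex. For FPR, $\sqrt{\mu_j}=w^{3/2}(b+w^3)^{-1/2}$ with $b=9/32$. Its derivative $\frac32bw^{1/2}(b+w^3)^{-3/2}$ increases while $8w^3\le b$, which covers $[0,1/4]$.

(iii) The error probability under $Q_s$ lies in $[4t^2,1/2]$, so
$$\chi^2(Q,Q_s)\le\int_0^{1/4}8s^2t^2\,dt=s^2/24.$$
Hence $\Lambda=dQ^n/dQ_s^n$ satisfies $\mathbb E_Q\Lambda\le e^{ns^2/24}$. The inequalities of Hölder and Jensen give
$$(\mathbb E_{Q_s}\Lambda Z)^\ell\le\mathbb E_{Q_s}Z^\ell\,\big(\mathbb E_Q\Lambda^{1/(\ell-1)}\big)^{\ell-1}\le\mathbb E_{Q_s}Z^\ell\;\mathbb E_Q\Lambda.\qquad\square$$

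**Proof of Proposition 3.** Let $W=w(\hat g_r)$ and $s=k/n$. Apply Lemma A3 with $Z=\sqrt{\mu_j(W)}$ and $\ell=2k$. Validity under $Q_s$ gives, for every $j\in M'$,
$$\mu_j(\mathbb E_QW)\le(\mathbb E_QZ)^2\le\frac{e^{s/24}}{1+s/2}\,r_j\le(1-s/4)\,r_j.$$
The last step uses $(1-s/4)(1+s/2)\ge1+s/8\ge e^{s/24}$. Thus $\mathbb E_QW\le w^*$, and the loss is nonnegative at every target.

For $r\in(\tau/6,\tau/3)^M$, all targets are below $1/48$. Then (2) gives
$$\mathbb E_QW\le w^*(1-s/4)^{1/3}\le w^*(1-s/12).$$
Consequently $\mathrm{Loss}_d\ge6^{-v}(\tau/24)^{1/3}k/(12n)$, where $v\le6$. □

**Proof of Proposition 4.** Let $s=\sqrt{12\log(1/\delta)/n}\le1$, and let $E$ be the event $w(\hat g_r)>w^*(1-s/9)$. On $E$, Lemma A3(i) and (2) show that under $Q_s$,
$$m_{j^*}(\hat g_r)>(1+s/2)(1-s/3)\,r_{j^*}\ge r_{j^*}.$$
So $E$ has probability at most $\delta$ under $Q_s$. By Lemma A3(iii) with $\ell=2$, it has probability at most $\delta^{1/4}$ under $Q$. Outside $E$ the coverage loss is at least $w^*s/9$, which exceeds the stated amount by (2). □

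### A.3 Accuracy against two thresholds

**Lemma A4.** *If $U\in[0,1/4]$, then $\|1/(1-U)\|_2\le1/(1-\|U\|_2)$.*

*Proof.* The derivative of $(1-\sqrt t)^{-2}$ is $t^{-1/2}(1-\sqrt t)^{-3}$, which decreases on $(0,1/16]$. Apply Jensen's inequality to $U^2$. □

**Proof of Proposition 5, lower bound.** It suffices to treat $k=2$, since $k$-validity implies 2-validity. Put $p=7/9$ and $\varepsilon=1/(20\sqrt n)$, so that $\pi=1/2\pm\varepsilon\in[0.45,0.55]$. We may assume that the output accepts all inputs with $\kappa=1$. Under $P_\pi$ this neither raises a metric nor lowers coverage.

Let $w_y\in[0,1/9]$ be the accepted mass of uninformative inputs with prediction $y$. Then $\phi=p+w_0+w_1$. Put $\alpha=w_1/\phi$, $\beta=w_0/\phi$ and $\sigma=\alpha+\beta\le2/9$, so that $\phi=p/(1-\sigma)$. The metrics are as follows:

- FPR is $\alpha$ and FNR is $\beta$.
- FP risk is $(1-\pi)\alpha$, FN risk is $\pi\beta$, and the misclassification risk is their sum.
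- $1-$PPV is $(1-\pi)\omega$, where $\omega=w_1/(\pi p+w_1)\le1/4$.

The constraint $1-\mathrm{PPV}\le r_j$ is equivalent to $\alpha+\zeta\beta\le\zeta$, where $\zeta=\pi r_j/((1-\pi)(1-r_j))<1$.

Fix $r\in(0,\tau)^M$, and maximize $\alpha+\beta$ over $\alpha,\beta\ge0$ subject to the constraints of $M$. This is a linear program. Its value $\sigma^*$ is positive, and the accuracy constraint gives $\sigma^*\le\tau/0.45\le1/9$. An optimal point has $w_0,w_1\le1/9$, so a rule in $\mathcal G_2$ realizes it. The denominators of this rule are at least $0.45p\ge\gamma$. Stars denote values at this rule, and
$$V_2(r)\ge\phi^*=p/(1-\sigma^*).$$

*Step 1: $\mathbb E\phi\le\phi^*$ at every target.* By linear programming duality in the plane, $(1,1)$ is a positive combination of the outward normals of at most two active constraints. These may include the sign constraints.

Suppose the PPV constraint is not among them. Then $\sigma\le\sum_j\lambda_jm_j$ for some $\lambda_j\ge0$ with $\sum_j\lambda_jr_j=\sigma^*$. Validity and Minkowski's inequality give $\|\sigma\|_2\le\sigma^*$, and Lemma A4 gives $\mathbb E\phi\le\phi^*$.

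Suppose it is among them. Its normal is $(1,\zeta)$ with $\zeta<1$, so there is a second normal whose second coordinate exceeds its first. That constraint cannot be $\alpha\ge0$, which would force $\beta^*=1$. It therefore concerns a metric proportional to $U=\mu\alpha+\beta$ with $0\le\mu<1$. Since both constraints are active, validity gives $\|U\|_2\le U^*$ and $\|\omega\|_2\le\omega^*$. With $\nu=(1-\mu)\pi\in(0,1)$,
$$\phi=\frac{p+(1-\mu)w_1}{1-U}=\frac p{1-U}\Big(1-\nu+\frac\nu{1-\omega}\Big).$$
As $U\le\sigma\le1/4$, the Cauchy–Schwarz and Minkowski inequalities and Lemma A4 again give $\mathbb E\phi\le\phi^*$.

*Step 2: a loss on a fixed fraction of the targets.* Let the misclassification target $r_0$ lie in $(\tau/10,\tau/5)$, and all other targets in $(\tau/2,\tau)$. Then $\sigma^*=r_0/(1/2-\varepsilon)$ for both values of $\pi$. It is attained at $(\sigma^*,0)$ if $\pi>1/2$ and at $(0,\sigma^*)$ if $\pi<1/2$. At these points every metric is at most $r_0/0.45<\tau/2$.

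For $\pi=1/2+\varepsilon$, the misclassification risk is
$$(1/2-\varepsilon)\sigma+2\varepsilon\beta\ge(1/2-\varepsilon)(\sigma+4\varepsilon\beta).$$
For $\pi=1/2-\varepsilon$, replace $\beta$ by $\alpha$. Writing $\mathbb E_\pm$ for the two expectations, validity implies
$$\mathbb E_+[\sigma^2+8\varepsilon\sigma\beta]\le\sigma^{*2},\qquad\mathbb E_-[\sigma^2+8\varepsilon\sigma\alpha]\le\sigma^{*2}.\tag{3}$$

With $\lambda=p/(2\sigma^*(1-\sigma^*)^2)$, direct expansion gives
$$\phi^*-\phi=\lambda\Big[\sigma^{*2}-\sigma^2+(\sigma-\sigma^*)^2\Big(1-\frac{2\sigma^*}{1-\sigma}\Big)\Big].$$
Here $1-2\sigma^*/(1-\sigma)\ge1/2$. By (3), the two expected losses at $r$ sum to at least
$$\lambda\,\mathbb E_+\big[8\varepsilon\sigma\beta+\tfrac12(\sigma-\sigma^*)^2\big]+\lambda\,\mathbb E_-\big[8\varepsilon\sigma\alpha+\tfrac12(\sigma-\sigma^*)^2\big].$$
Both integrands are nonnegative, and their sum is
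$$8\varepsilon\sigma^2+(\sigma-\sigma^*)^2\ge\frac{8\varepsilon}{1+8\varepsilon}\,\sigma^{*2}\ge5\varepsilon\sigma^{*2}.$$

The two distributions have $\chi^2=4\varepsilon^2/(1/4-\varepsilon^2)\le17\varepsilon^2$, so the minimum of the two sample laws has mass at least $1/2$. Also $\lambda\sigma^{*2}\ge pr_0$. The two losses therefore sum to at least
$$\tfrac52\,pr_0\varepsilon\ge\frac{\tau}{200\sqrt n}.$$
These targets fill at least a fraction $1/320$ of the cube. By Step 1 the other targets contribute nonnegatively, which proves the bound. □

**Proof of Proposition 5, upper bound.** For each cell, take the largest difference between the empirical and true masses of its intersection with $\{\kappa\in I\}$, over upper half-lines $I$. Let $\Delta$ be the sum of these four absolute deviations. Massart's inequality bounds the $2k$-th moment of each by $2\,k!/(2n)^k\le(k/n)^k$. Hence $\|\Delta\|_k\le4\sqrt{k/n}$.

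Let $\tilde m_j$ and $\tilde D_j$ be the ordinary empirical metric and denominator on the whole sample. For $g\in\mathcal G_2$, the quantity $\tilde D_j(\tilde m_j-m_j)$ equals $1-m_j$ times the deviation on $A_j\cap\{g=1\}$, minus $m_j$ times the deviation on $B_j\cap\{g=1\}$. Thus $|\tilde m_j-m_j|\le\Delta/\tilde D_j$.

Put $\eta=8\sqrt{k/n}/\gamma$. Call $g\in\mathcal G_2$ a candidate if $\tilde D_j\ge\gamma/2$ and $\tilde m_j\le r_j-\eta$ for all $j\in M$. Return a candidate of largest empirical coverage, or $0$ if there is none.

If some $r_j<\eta$, the output is always $0$. Otherwise $m_j(\hat g_r)\le r_j-\eta+2\Delta/\gamma$, and Minkowski's inequality gives $k$-validity.

If $\Delta\le\gamma/2$, every rule available to the oracle at the targets $r-(\eta+2\Delta/\gamma)\mathbf 1$ is a candidate. Empirical and true coverages differ by at most $\Delta$. By (1),
$$\operatorname{avg}_r\big(V_2(r)-\phi(\hat g_r)\big)\le v(\eta+2\Delta/\gamma)/\tau+2\Delta.$$
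If $\Delta>\gamma/2$, the right side exceeds 1 and the inequality still holds. Taking expectations completes the proof. □

**Proof of Proposition 6.** Put $\ell=\tau/5\le1/100$, $p=1-2\ell$, $J=50\lceil n^{1/3}\rceil$ and $h=\ell/J$. For $\xi\in\{\pm1\}^J$, define $b(t)=\frac12\xi_i\operatorname{dist}(t,h\mathbb Z)$ on the $i$-th block $[(i-1)h,ih]$.

Place mass $p/2$ on each of TP and TN, with $\kappa=1$. For each prediction $y$, add inputs $t\in(0,\ell]$ with Lebesgue measure, confidence $1-t$ and error probability
$$q_y(t)=t+(-1)^yb(t).$$
Each $q_y$ has slope at least $1/2$ and fixes the endpoints of every block.

Suppose a rule accepts masses $w=(w_0,w_1)$ of these added inputs. Its coverage is at most $D(w)=p+w_0+w_1$, and its risk is at least
$$R(w)=\frac{F(w)}{D(w)},\qquad F(w)=\sum_y\int_0^{w_y}q_y.$$
A rule in $\mathcal G_2$ attains both values. For $r\ge\ell^2$, full coverage is feasible and the loss is nonnegative. For $r<\ell^2$, continuity gives $\lambda\in(0,\ell)$ and $w^*$ with
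$$q_0(w_0^*)=q_1(w_1^*)=\lambda,\qquad R(w^*)=r.$$
Then $V_2(r)\ge D^*:=D(w^*)$.

*Step 1: the loss dominates a squared distance.* Let $K=\lambda D^*-F(w^*)\in(0,1/100]$, so that $r=\lambda-K/D^*$. Strong convexity gives $F(w)\ge\lambda D-K+|w-w^*|^2/4$. Use $0.98\le D,D^*\le1$ and the identity
$$\frac1D=\frac1{D^*}-\frac{D-D^*}{D^{*2}}+\frac{(D-D^*)^2}{DD^{*2}}$$
to obtain
$$R(w)\ge r+\frac{K(D-D^*)}{D^{*2}}+\frac{|w-w^*|^2}5.$$
A 1-valid procedure has $\mathbb ER(w)\le r$. Its loss at $r$ is therefore at least
$$D^*-\mathbb ED\ge\mathbb E|w-w^*|^2.\tag{4}$$

*Step 2: the optimum depends on the signs.* Both coordinates of $w^*$ lie in the block containing $\lambda$, and so does their mean $t$. We have $w_1^*-w_0^*=b(w_0^*)+b(w_1^*)$. Since $b$ is $\frac12$-Lipschitz and has constant sign on the block, this difference has that sign and absolute value at least $\frac43|b(t)|$. Also
$$F(w^*)=t^2+\tfrac14(w_1^*-w_0^*)^2-\int_{w_0^*}^{w_1^*}b,$$
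so $|r-\rho(t)|\le2h^2$, where $\rho(t)=t^2/(p+2t)$.

For each block $i$ in $[\ell/2,\ell]$, let $T_i\subset(0,\ell^2)$ be the image of its middle third under $\rho$. The function $\rho$ is increasing, with $\rho'\ge\ell/2$ on these blocks. The $T_i$ are therefore disjoint, with total length at least $\ell^2/12$.

If $r\in T_i$, then $t$ lies in the middle half of block $i$. Otherwise we would have $|r-\rho(t)|\ge\ell h/24>2h^2$. Hence $|b(t)|\ge h/8$ and $\xi_i(w_1^*-w_0^*)\ge h/6$.

*Step 3: averaging over the signs.* Fix $r\in T_i$ and two sign vectors that differ only at $i$. By Step 2 their optima are at squared distance at least $h^2/18$. The squared distances from any $w$ to these optima thus sum to at least $h^2/36$.

On block $i$, the error probabilities differ by at most $h/2$ and satisfy $q_y(1-q_y)\ge\ell/4$. So the two distributions have $\chi^2\le2h^3/\ell\le1/(2n)$, and the minimum of their sample laws has mass at least $1/2$. By (4), their losses at $r$ sum to at least $h^2/72$.

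The loss is nonnegative at every target. Averaging over $\xi$ and $r$ shows that for some $\xi$,
$$\mathrm{Loss}_2\ge\frac{\ell^2h^2}{1728\,\tau}\ge cn^{-2/3}.\qquad\square$$
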